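# A Two-Square Proof of the Interpolation Conditions for Prediction in Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanelli, Monshizadeh and Hendrickx describe by two matrix inequalities the possible next states of a linear system with a known input matrix, a norm-bounded state matrix and energy-bounded process noise. Their proof invokes a weighted form of the Douglas factorization lemma. We give a self-contained proof that solves one linear system and adds two squares. It needs no matrix square root, eigendecomposition, pseudo-inverse or orthogonal projection, and it has no case distinction. We prove the theorem for arbitrary data, with a factor $L^2$ restored that is missing from the printed statement. Completing a square also gives a short proof of the accompanying ellipsoid formula.

## I. Introduction

Data-driven control draws conclusions about a system from its measured trajectories. Persistently exciting, noise-free data can determine a linear system [1]. Scarce or noisy data leave a set of possible models, and a guarantee must then hold for all of them [2], [3]. Interpolation conditions describe the trajectories of these models by inequalities on the data. Such conditions are known for bounded linear operators [4] and have recently been studied for port-Hamiltonian systems [5].

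Vanelli, Monshizadeh and Hendrickx [6] treat the case in which the state matrix and the noise obey separate norm bounds. Their Theorem 1 gives the exact set of next states. Its proof reduces the two bounds to one by matrix completion. It then cites [7, Prop. 1]: for $G\succeq0$, the inequality $Y^\top Y\preceq Z^\top GZ$ holds if and only if $Y=MZ$ for some $M$ with $M^\top M\preceq G$.

The cited result contains the substantive step, which is to produce a model from the inequalities. Its proof in [7] diagonalizes $G$, separates two degenerate cases, row-reduces the data, builds a weighted right inverse and bounds the eigenvalues of a projection. The shortest earlier route we know factors $G$ and applies the argument of Douglas [8] (see also [9, Sec. 1]). That argument defines a contraction on a subspace and extends it by an orthogonal decomposition.

This note makes two contributions.

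*1) A direct proof of the prediction theorem.* We take any solution of $W(Z^\top GZ)=Y$ and set $M=WZ^\top G$. Then $MZ=Y$ by construction, and the bound on $M$ follows by adding two squares. The only existence statement used is that $\ker S\subseteq\ker Y$ makes the system $WS=Y$ solvable.

*2) A short derivation of the ellipsoids.* We recover the ellipsoid formula of [6, Prop. 2] without its two auxiliary lemmas or the generalized Schur complement. When the rank assumption made there fails, the same calculation gives a possibly flat ellipsoid.

The prediction theorem and the completion idea belong to [6], and treating several unknown factors as one block matrix goes back at least to Fillmore and Williams [10]. The matrix $M$ is also classical (Remark 1). Our contribution is the simpler verification.

Section II fixes the setting. Section III contains the algebraic argument, Section IV applies it to linear time-invariant (LTI) systems, and Section V concludes.

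### A. Notation

All matrices are real. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced matrix norm. Thus, for $L\ge0$, $\|M\|\le L$ means $M^\top M\preceq L^2I$. Positive semidefinite (PSD) matrices are symmetric, and for $G\succeq0$ we abbreviate $z^\top Gz$ to $\|z\|_G^2$. The pseudo-inverse $M^\dagger$ appears only when we match our formulas with earlier ones.

## II. Problem setting

The system studied in [6] is

$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,$$

where $B$ is known, while $A$ and the noise $v_k$ are not. For $t\ge1$, collect the measurements in

$$X=[x_{t-1}\ \cdots\ x_0],\quad U=[u_{t-1}\ \cdots\ u_0],\quad X_+=[x_t\ \cdots\ x_1].$$

With $V=[v_{t-1}\ \cdots\ v_0]$, the dynamics read

$$X_+-BU=AX+V.\tag{1}$$

No rank condition is placed on the data.

### A. Prior knowledge on the dynamics and the noise

Two numbers $L>0$ and $\alpha\ge0$ are given. A state matrix is admissible if $\|A\|\le L$. A noise matrix with $k$ columns is admissible if its norm is at most $\alpha\sqrt k$.

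### B. Objectives

*1) Data consistency.* Decide whether (1) holds for some admissible $A$ and $V$.

*2) One-step ahead prediction.* For the current state $x=x_t$ and an input $u$, describe

$$\mathcal X_+(u)=\big\{Ax+Bu+v\ :\ \|A\|\le L,\ \ \|[v\ \ V]\|\le\alpha\sqrt{t+1},\ \ \text{(1) holds}\big\}.\tag{2}$$

## III. Interpolation conditions

Let $\Gamma_1,\dots,\Gamma_N$ be PSD matrices of sizes $q_1,\dots,q_N$, and put $q=q_1+\dots+q_N$. As in [6], a *completion* is a PSD matrix $G\in\mathbb R^{q\times q}$ with diagonal blocks $\Gamma_1,\dots,\Gamma_N$.

The following equivalence is [6, Prop. 3], and for $N=1$ it is [7, Prop. 1]. We prove it from scratch.

**Proposition 1 (Multi-bound interpolation).** *Let $Y\in\mathbb R^{n\times t}$ and $Z\in\mathbb R^{q\times t}$. There is a matrix $M=[M_1\ \cdots\ M_N]$, with $M_i\in\mathbb R^{n\times q_i}$, such that*

$$MZ=Y,\qquad M_i^\top M_i\preceq\Gamma_i\quad(i=1,\dots,N)\tag{3}$$

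*if and only if some completion $G$ satisfies*

$$Y^\top Y\preceq S:=Z^\top GZ.\tag{4}$$

*For such a $G$, the system $WS=Y$ is solvable, and $M=WZ^\top G$ satisfies (3) for every solution $W$.*

*Proof.* ($\Rightarrow$) The matrix

$$G=M^\top M+\operatorname{diag}(\Gamma_1-M_1^\top M_1,\ \dots,\ \Gamma_N-M_N^\top M_N)\tag{5}$$

is a completion with $G\succeq M^\top M$. Hence $Z^\top GZ\succeq Y^\top Y$.

($\Leftarrow$) By (4), $Sw=0$ implies $Yw=0$. So the rows of $Y$ are linear combinations of the rows of $S$, that is, $Y=WS$ for some $W$. Set $M=WZ^\top G$, so that $MZ=Y$.

Given $z\in\mathbb R^q$, put $y=Mz$ and $w=W^\top y$. Then

$$(Zw)^\top Gz=y^\top Mz=\|y\|^2,\qquad y^\top Yw=y^\top WSw=\|w\|_S^2.$$

Expanding two squares, and using $\|Yw\|^2\le\|w\|_S^2$ in the last step, we get

$$
\begin{aligned}
0&\le\|z-Zw\|_G^2+\|y-Yw\|^2\\
&=\big(\|z\|_G^2-2\|y\|^2+\|w\|_S^2\big)+\big(\|y\|^2-2\|w\|_S^2+\|Yw\|^2\big)\\
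&\le\|z\|_G^2-\|y\|^2 .
\end{aligned}\tag{6}
$$

Thus $M^\top M\preceq G$, and the diagonal blocks of this inequality are the bounds in (3). ∎

**Remark 1.** The Douglas route starts from a factorization $G=R^\top R$. It defines $C$ on the range of $RZ$ by $C(RZw)=Yw$, extends $C$ by zero on the orthogonal complement, and takes $M=CR$. The outcome is $M=Y(RZ)^\dagger R=YS^\dagger Z^\top G$. This is our matrix for $W=YS^\dagger$. For invertible $S$ it is also, up to transposition, the matrix built in [7].

We keep the kernel observation, which in Douglas's argument shows that $C$ is well defined. The factorization, the orthogonal decomposition and the extension are replaced by (6), an instance of the usual device of completing squares. Compared with [7], the proof is much shorter. Compared with Douglas's already brief argument, the saving lies mainly in the tools required.

Now fix a single bound $G\succeq0$ and a vector $z\in\mathbb R^q$. The values that the interpolants can take at $z$ form the set

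$$\mathcal Y_+=\{Mz\ :\ MZ=Y,\ \ M^\top M\preceq G\}.$$

The next result is proved in the Appendix. It is not needed for Theorem 1.

**Proposition 2 (Ellipsoid of values).** *Let $G\succeq 0$, $S=Z^\top GZ$ and $D=S-Y^\top Y$.*

1. *If $D\not\succeq0$, then $\mathcal Y_+$ is empty.*

2. *If $D\succeq0$, take any $W$ with $WS=Y$ and put*
$$c=WZ^\top Gz,\qquad E=I_n-WSW^\top,\qquad Q=\min_{h\in\mathbb R^t}\|z-Zh\|_G^2 .$$
*Then $E\succeq0$, and $\mathcal Y_+$ is the possibly flat ellipsoid*
$$\mathcal Y_+=\{y\ :\ (y-c)(y-c)^\top\preceq QE\}.\tag{7}$$

3. *If $D\succeq0$ and $\operatorname{rank}D=\operatorname{rank}Z$, then*
$$\mathcal Y_+=\{y\ :\ (y-c)^\top(I_n+YD^\dagger Y^\top)(y-c)\le Q\}.\tag{8}$$

Parts 1 and 3 give [6, Prop. 2]. For $G=L^2I$, the flat case is described in [11, Thm. 1] by a quadratic inequality together with linear equations. Related parametrizations of norm-bounded solutions appear in [12] and [3, Sec. 3].

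## IV. Data-consistency and prediction in LTI systems

### A. Data-consistency

Take $Y=X_+-BU$, $Z=[X^\top\ \ I_t]^\top$, $\Gamma_1=L^2I_n$ and $\Gamma_2=\alpha^2tI_t$ in Proposition 1. This gives the test of [6, Cor. 1].

**Corollary 1 (Data-consistency).** *Equation (1) has a solution with $\|A\|\le L$ and $\|V\|\le\alpha\sqrt t$ if and only if some $F\in\mathbb R^{n\times t}$ satisfies*

$$\begin{bmatrix}L^2I_n&F\\F^\top&\alpha^2tI_t\end{bmatrix}\succeq0,\qquad Y^\top Y\preceq L^2X^\top X+X^\top F+F^\top X+\alpha^2tI_t,$$

*where $Y=X_+-BU$.*

### B. One-step ahead prediction

For a candidate next state $x_+$, write

$$\bar X=[x\ \ X],\qquad\bar Y=[x_+-Bu\ \ \ X_+-BU],\qquad\beta=\alpha\sqrt{t+1}.$$

**Theorem 1 (One-step ahead prediction [6, Thm. 1]).** *Let $L>0$ and $\alpha\ge0$, and let the data and the input $u$ be arbitrary. Then $x_+\in\mathcal X_+(u)$ if and only if some $F\in\mathbb R^{n\times(t+1)}$ satisfies*

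$$G:=\begin{bmatrix}L^2I_n&F\\F^\top&\beta^2I_{t+1}\end{bmatrix}\succeq0\tag{9}$$

*and*

$$\bar Y^\top\bar Y\preceq S:=L^2\bar X^\top\bar X+\bar X^\top F+F^\top\bar X+\beta^2I_{t+1}.\tag{10}$$

*In that case $WS=\bar Y$ is solvable. For any solution $W$, the matrices*

$$A=W(L^2\bar X^\top+F^\top),\qquad[v\ \ V]=W(\bar X^\top F+\beta^2I_{t+1})\tag{11}$$

*are admissible, satisfy (1), and produce $x_+$.*

*Proof.* Put $\bar Z=[\bar X^\top\ \ I_{t+1}]^\top$. By (2), $x_+\in\mathcal X_+(u)$ means that $[A\ \ \bar V]\bar Z=\bar Y$ for some $A$ and $\bar V=[v\ \ V]$ with $A^\top A\preceq L^2I_n$ and $\bar V^\top\bar V\preceq\beta^2I_{t+1}$. The completions of these two bounds are the matrices (9), and $\bar Z^\top G\bar Z=S$. Proposition 1 therefore gives the equivalence, and (11) lists the two blocks of $W\bar Z^\top G$. ∎

**Remark 2.** In [6, Thm. 1], the first term of $S$ is printed as $\bar X^\top\bar X$. This is a misprint: the factor $L^2$ appears in [6, Cor. 1] and results from the proof given there.

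The factor cannot be dropped. Take $n=t=1$, $L=2$, $\alpha=0$, zero inputs, $x_0=1$ and $x_1=2$. Then $\mathcal X_+(0)=\{4\}$. But (9) forces $F=0$, so the last diagonal entry of the printed inequality would read $4\le1$.

**Example 1.** Let $n=t=1$, $L=\beta=1$ and $x_0=x_1=1$, with zero inputs. For $x_+=2$, the choice $F=[1\ \ 0]$ satisfies (9), and

$$\bar Y^\top\bar Y=\begin{bmatrix}4&2\\2&1\end{bmatrix}\preceq\begin{bmatrix}4&2\\2&2\end{bmatrix}=S.$$

Solving $WS=[2\ \ 1]$ gives $W=[\tfrac12\ \ 0]$. Formula (11) returns $A=1$, $v=1$ and $V=0$.

### C. Ellipsoidal feasible sets

Let $Y=X_+-BU$. For $\alpha=0$, Proposition 2 with $Z=X$, $z=x$ and $G=L^2I_n$ shows that $\mathcal X_+(u)=Bu+\mathcal Y_+$ is empty or a single, possibly flat, ellipsoid. For general $\alpha\ge0$, split off the first column of $\bar Z$ by writing $\bar Z=[z\ \ Z]$.

**Corollary 2.** *Let $\mathcal G$ be the set of matrices $G$ as in (9) with $Y^\top Y\preceq Z^\top GZ$. For $G\in\mathcal G$, let $\mathcal E_G$ be the possibly flat ellipsoid (7). Then*

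$$\mathcal X_+(u)=Bu+\bigcup_{G\in\mathcal G}\mathcal E_G.$$

*Proof.* A matrix $M=[A\ \ \bar V]$ meets the two norm bounds exactly when $M^\top M\preceq G$ for some $G$ as in (9). One direction is (5), and the other follows by taking diagonal blocks. Moreover, (1) reads $MZ=Y$, and the next state is $Bu+Mz$. Apply Proposition 2 to each $G$. ∎

In [6] the union runs only over completions that satisfy the rank condition. An inclusion is obtained there, and equality is conjectured. Corollary 2 uses all of $\mathcal G$ and makes no claim about that smaller union.

## V. Conclusions

The consistency test and the prediction theorem of [6], with the factor $L^2$ restored, follow from the linear system $WS=Y$ and inequality (6). Singular completions, rank-deficient data and zero noise need no separate treatment. The proof also turns every feasible $F$ into an explicit state matrix and noise sequence through (11).

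## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, pp. 325–329, 2005.

[2] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[3] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," arXiv:2203.12959.

[4] N. Bousselmi, J. M. Hendrickx, and F. Glineur, "Interpolation conditions for linear operators and applications to performance estimation problems," *SIAM Journal on Optimization*, vol. 34, no. 3, pp. 3033–3063, 2024.

[5] M. Vanelli, N. Monshizadeh, and J. M. Hendrickx, "Interpolation conditions for instant data consistency with port-Hamiltonian structure," arXiv:2608.31092, 2026.

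[6] M. Vanelli, N. Monshizadeh, and J. M. Hendrickx, "Interpolation conditions for data consistency and prediction in noisy linear systems," arXiv:2504.08484, 2025.

[7] A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," *IEEE Control Systems Letters*, 2024, arXiv:2402.04157.

[8] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proceedings of the American Mathematical Society*, vol. 17, no. 2, pp. 413–415, 1966.

[9] M. S. Moslehian, M. Kian, and Q. Xu, "Positivity of $2\times2$ block matrices of operators," *Banach Journal of Mathematical Analysis*, vol. 13, no. 3, pp. 726–743, 2019.

[10] P. A. Fillmore and J. P. Williams, "On operator ranges," *Advances in Mathematics*, vol. 7, pp. 254–281, 1971.

[11] M. Vanelli and J. M. Hendrickx, "Physics-informed data-driven control without persistence of excitation," earlier version of arXiv:2504.08484, 2025.

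[12] C. Davis, W. M. Kahan, and H. F. Weinberger, "Norm-preserving dilations and their applications to optimal error bounds," *SIAM Journal on Numerical Analysis*, vol. 19, no. 3, pp. 445–469, 1982.

## Appendix

### A. Proof of Proposition 2

*Part 1.* This is the necessity direction of Proposition 1 with $N=1$.

*Part 2.* Let $h$ solve the least-squares problem defining $Q$, and put $r=z-Zh$. The normal equations give $Z^\top Gr=0$. Hence $c=WSh=Yh$, while $Q=\|r\|_G^2$.

Fix $y\in\mathbb R^n$ and put $d=y-c$. The equations $MZ=Y$ and $Mz=y$ are together equivalent to $M[r\ \ Z]=[d\ \ Y]$. By Proposition 1 with $N=1$, we have $y\in\mathcal Y_+$ if and only if, for every $\tau\in\mathbb R$,

$$\|\tau d+Yw\|^2\le Q\tau^2+\|w\|_S^2\qquad\text{for all }w\in\mathbb R^t.\tag{12}$$

Since $Y=WS$, the following identity holds for all $\tau$, $w$ and $p\in\mathbb R^n$:

$$
\begin{aligned}
&Q\tau^2+\|w\|_S^2-\|\tau d+Yw\|^2+\|p-\tau d-Yw\|^2\\
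&\qquad=Q\tau^2-2\tau\,p^\top d+p^\top Ep+\|w-W^\top p\|_S^2 .
\end{aligned}
$$

The last square on the left can be made zero by choosing $p$, and the last square on the right by choosing $w$. So, for each $\tau$, condition (12) is equivalent to

$$Q\tau^2-2\tau\,p^\top d+p^\top Ep\ge0\qquad\text{for all }p\in\mathbb R^n.\tag{13}$$

At $\tau=0$, condition (12) is the hypothesis $D\succeq0$, so $E\succeq0$. Since also $Q\ge0$, condition (13) holds for every $\tau$ exactly when $(p^\top d)^2\le Q\,p^\top Ep$ for all $p$. This is (7).

*Part 3.* If $Zw=0$, then $Sw=0$, hence $Yw=0$ and $Dw=0$. The rank assumption therefore gives $\ker D=\ker Z\subseteq\ker Y$, so $YD^\dagger D=Y$. From $E=I_n-YW^\top$ and $Y^\top=SW^\top$ we obtain $Y^\top E=DW^\top$. Thus

$$(I_n+YD^\dagger Y^\top)E=E+YW^\top=I_n,$$

and in particular $E\succ0$. By Cauchy–Schwarz, the maximum of $(p^\top d)^2/(p^\top Ep)$ over $p\ne0$ is $d^\top E^{-1}d$. Hence (7) becomes (8). ∎

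The expressions for $c$ and $Q$ printed in [6] follow by taking $h=(G^{1/2}Z)^\dagger G^{1/2}z$ and noting that $ZD^\dagger D=Z$ under the assumptions of Part 3.
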